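\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,mathtools,bm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand\bs[1]{\bm{#1}}
\newcommand\iter[2]{\bm{#1}^{(#2)}}
\newcommand\HH{\mathcal{H}}
\newcommand\Us{\bm{U}^\star}
\newcommand\hh{\hat{\bm{h}}}

\title{A Short Convergence Proof for Multi-output\\
Polynomial Networks and Factorization Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-output polynomial networks and factorization machines can be trained by a
conditional gradient algorithm that selects basis vectors only approximately.
Blondel, Niculae, Otsuka and Ueda proved that this algorithm converges globally.
We reprove their theorem, with the same constants and without auxiliary lemmas,
by showing that $t(t+2)$ times the error grows by at most a constant per
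iteration. The proof is much shorter than the published one. It is only
marginally shorter than the best textbook arguments once these are adapted to
the problem, and it relies on the same inequality, so it falls short of an
essential simplification of them. We also give a different argument of similar
length, which lowers the constant $8$ of the theorem to $\frac52(1+\nu)^2$ for
the group-sparse penalties, where $\nu$ is the quality of the selection step.
\end{abstract}

\section{Introduction}

Factorization machines (FMs) \cite{fm} and polynomial networks (PNs)
\cite{livni} express a quadratic predictor through a small number of basis
vectors. In the multi-output models of Blondel et al.\ \cite{source}, all outputs
use the same basis vectors, which are learned one at a time. Finding the best
vector to add is a non-convex problem, and their algorithm solves it only up to a
factor $\nu$. Their main theorem states that enlarging the constraint by $1/\nu$
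makes up for this loss, at a rate $\mathcal{O}(1/t)$.

The published proof introduces a curvature constant and a duality gap, treats
exact selection by quoting two results of Jaggi \cite{jaggi}, repeats the
analysis against a shrunken ball, and finally rescales. Most of these steps can
be avoided.

\textbf{Our contributions.} After recalling the algorithm
(\S\ref{sec:algorithm}), we do the following.

1) We prove \cite[Theorem 1]{source} at \textbf{full strength} in \textbf{three
displayed inequalities}, from convexity, smoothness and H\"older's inequality
(Theorem \ref{thm:main}). There is no curvature constant, duality gap, second
ball, or separate treatment of the first iteration. (\S\ref{sec:analysis})

2) We give a second argument, which applies smoothness along the direction from
the optimum to the new atom. It yields a \textbf{better bound} for both
group-sparse penalties, the cases that \cite{source} single out as difficult
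(Theorem \ref{thm:sharper}). (\S\ref{sec:analysis})

\textbf{Limits of the claim.} The first proof is a streamlined form of the
classical conditional gradient analysis, and what it saves over the shortest
known versions of that analysis is bookkeeping. The second proof uses a different
inequality, but it is not shorter, and it does not recover Theorem \ref{thm:main}
when $\nu$ is close to $1$.

\section{Background and related work}

\textbf{Notation.} Let $\HH$ be the Euclidean unit ball of $\mathbb{R}^d$. A
matrix $\bs{U}$ has one row $\bs{u}_{\bs{h}}\in\mathbb{R}^m$ for each
$\bs{h}\in\HH$. We fix $q\in\{1,2,\infty\}$, define $p$ by $1/p+1/q=1$, and
consider matrices for which
$\Omega(\bs{U})\coloneqq\sum_{\bs{h}}\|\bs{u}_{\bs{h}}\|_q$ is finite. The three
values of $q$ give the $l_1$, $l_1/l_2$ and $l_1/l_\infty$ penalties. We write
$\langle\bs{G},\bs{U}\rangle\coloneqq
\sum_{\bs{h}}\langle\bs{g}_{\bs{h}},\bs{u}_{\bs{h}}\rangle$.

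\textbf{Multi-output PNs and FMs.} For data $(\bs{x}_i,y_i)_{i=1}^n$ and a convex
differentiable loss $\ell$, the training problem of \cite{source} is
\[
\min_{\Omega(\bs{U})\le\tau}F(\bs{U}),\qquad
F(\bs{U})\coloneqq\sum_{i=1}^n
\ell\Big(y_i,\sum_{\bs{h}\in\HH}\sigma(\bs{h},\bs{x}_i)\,\bs{u}_{\bs{h}}\Big),
\]
with $\sigma(\bs{h},\bs{x})=\langle\bs{h},\bs{x}\rangle^2$ for PNs and
$\sigma(\bs{h},\bs{x})=\sum_{j<k}h_jx_jh_kx_k$ for FMs. That $F$ is convex and
$\beta$-smooth with respect to $\Omega$ means that, for all $\bs{U}$ and
$\bs{D}$,
\begin{equation}
0\le F(\bs{U}+\bs{D})-F(\bs{U})-\langle\nabla F(\bs{U}),\bs{D}\rangle
\le\tfrac{\beta}{2}\,\Omega(\bs{D})^2.
\label{eq:smooth}
\end{equation}
A $\beta$-Lipschitz gradient implies the upper bound, since the middle expression
equals $\int_0^1\langle\nabla F(\bs{U}+s\bs{D})-\nabla
F(\bs{U}),\bs{D}\rangle\,ds$.

\textbf{Conditional gradient analyses.} The method is due to Frank and Wolfe
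\cite{fw}, and prescribed step sizes go back to Dunn and Harshbarger \cite{dunn}.
The usual proof bounds the error after one step of size $2/(t+1)$. It then solves
the resulting recursion by induction \cite{jaggi,pokutta,richtarik}, or sums it
with weights $t(t+1)$ \cite{freund,nesterov,bansal}. Our first proof uses the
same step and the same one-step bound, and takes the idea of a potential from the
latter works.

\textbf{Approximate selection.} Bach \cite{bach} observed that a multiplicative
error in the selection step can be traded for a change of radius. This
observation is used in \cite{source}, and inequality \eqref{eq:beats} below is a
form of it. Yu et al.\ \cite{yu} study such errors for penalized problems.

\section{The conditional gradient algorithm with approximate selection}
\label{sec:algorithm}

Algorithm 1 of \cite{source}, with constraint parameter $R$, starts from
$\iter{U}{0}=\bs{0}$. Iteration $t\ge1$ has two steps.

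\textbf{Selection.} With $\bs{G}\coloneqq-\nabla F(\iter{U}{t-1})$, it adds to
the basis a vector $\hh\in\HH$ such that
\begin{equation}
\|\bs{g}_{\hh}\|_p\ge\nu\max_{\bs{h}\in\HH}\|\bs{g}_{\bs{h}}\|_p,
\label{eq:select}
\end{equation}
where $\nu\in(0,1]$ is fixed.

\textbf{Refitting.} It minimizes $F$ over the rows attached to the current basis,
subject to $\Omega\le R$. It may then lower $F$ further by also moving the basis
vectors, under the same constraint. The result is $\iter{U}{t}$.

Our theorems hold for every selection rule satisfying \eqref{eq:select}. For
completeness, we check that the rule of \cite{source} does. Each entry
$g_{\bs{h},c}$ is a quadratic form in $\bs{h}$. The rule solves the $m$
corresponding eigenvector problems to relative accuracy $\xi$ and keeps the best
solution $\bs{h}_0$, so that
$\|\bs{g}_{\bs{h}_0}\|_\infty\ge(1-\xi)\max_{\bs{h}}\|\bs{g}_{\bs{h}}\|_\infty$.
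For $p=\infty$ it returns $\bs{h}_0$. Otherwise it runs an ascent method from
$\bs{h}_0$ on $\sum_c\varphi(|g_{\bs{h},c}|)$. Here $\varphi(a)=a^2$ if $p=2$. If
$p=1$, $\varphi$ is the Huber function, equal to $a^2/2$ on $[0,1]$ and to
$a-1/2$ beyond.

\begin{proposition}{Quality of the selection rule}
\label{prop:nu}

This rule satisfies \eqref{eq:select} with $\nu=(1-\xi)\,m^{-1/p}$.
\end{proposition}
These are the values in \cite[Table 1]{source}. Appendix \ref{app:nu} follows
their norm comparison and also verifies that the Huber surrogate preserves the
guarantee.

\section{Convergence analysis of Algorithm 1}
\label{sec:analysis}

The following statement is \cite[Theorem 1]{source}.

\begin{theorem}{Global convergence (Blondel et al.)}
\label{thm:main}

Suppose that \eqref{eq:smooth} holds and that $R=\tau/\nu$. For every $t\ge1$,
\[
F(\iter{U}{t})-\min_{\Omega(\bs{U})\le\tau}F(\bs{U})
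\le\frac{8\tau^2\beta}{\nu^2(t+2)}.
\]
In particular, the left-hand side is at most $\epsilon$ once
$t\ge\frac{8\tau^2\beta}{\epsilon\nu^2}-2$.
\end{theorem}
Appendix \ref{app:main} contains the proof and compares it with earlier
ones.\footnote{The condition $t\ge1$ appears in the appendix of \cite{source} but
not in the statement of the theorem. It is needed. If $\nabla F(\bs{0})\ne\bs{0}$,
the error at $t=0$ is of order $\tau$ as $\tau\to0$, whereas the bound is of
order $\tau^2$.}

The constant $8$ comes from the diameter $2\tau/\nu$ of the enlarged ball. The
optimum lies in the small ball, so its distance to any point of the enlarged ball
is at most $\tau/\nu+\tau$. Our second argument uses this distance instead.

\begin{theorem}{A smaller constant for coarse selection}
\label{thm:sharper}

Under the assumptions of Theorem \ref{thm:main}, for every $t\ge1$,
\[
F(\iter{U}{t})-\min_{\Omega(\bs{U})\le\tau}F(\bs{U})
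\le\frac{5(1+\nu)^2}{2}\cdot\frac{\tau^2\beta}{\nu^2(t+4)}.
\]
\end{theorem}
This is stronger than Theorem \ref{thm:main} whenever
$\nu\le4/\sqrt5-1\approx0.789$. That range includes the values of Proposition
\ref{prop:nu} for the $l_1/l_2$ and $l_1/l_\infty$ penalties, for all $m\ge2$.
With $m=26$ classes, for instance, the constant $8$ drops below $3.6$ and $2.7$,
respectively.

For the squared loss in a Hilbert space, the distance from atom to target already
appears in the analyses of Jones \cite{jones} and Barron \cite{barron}, where it
comes from expanding a square. Garber and Wolf \cite{garber} replace the diameter
by other distances for general losses, but use a different oracle. We are not
aware of an earlier use of the argument in Appendix \ref{app:sharper}, which
leaves the algorithm unchanged.

\section{Conclusion and future directions}

We derived the convergence theorem for multi-output PNs and FMs from one bound on
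the growth of a potential, and we improved its constant for the group-sparse
penalties. We did not find a proof for all $\nu$ that is essentially simpler than
the classical one-step argument. We also leave open the best constant as a
function of $\nu$.

\begin{thebibliography}{99}
\small

\bibitem{bach} F.~Bach. Breaking the curse of dimensionality with convex neural
networks. \emph{JMLR}, 18(19):1--53, 2017.

\bibitem{bansal} N.~Bansal and A.~Gupta. Potential-function proofs for
first-order methods. arXiv:1712.04581, 2017.

\bibitem{barron} A.~R. Barron. Universal approximation bounds for superpositions
of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39(3):930--945, 1993.

\bibitem{source} M.~Blondel, V.~Niculae, T.~Otsuka, and N.~Ueda. Multi-output
polynomial networks and factorization machines. In \emph{NIPS}, 2017.
arXiv:1705.07603.

\bibitem{dunn} J.~C. Dunn and S.~Harshbarger. Conditional gradient algorithms
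with open loop step size rules. \emph{J. Math. Anal. Appl.}, 62(2):432--444,
1978.

\bibitem{fw} M.~Frank and P.~Wolfe. An algorithm for quadratic programming.
\emph{Naval Res. Logist. Quart.}, 3:95--110, 1956.

\bibitem{freund} R.~M. Freund and P.~Grigas. New analysis and results for the
Frank--Wolfe method. \emph{Math. Program.}, 155:199--230, 2016. arXiv:1307.0873.

\bibitem{garber} D.~Garber and N.~Wolf. Frank--Wolfe with a nearest extreme point
oracle. arXiv:2102.02029, 2021.

\bibitem{jaggi} M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex
optimization. In \emph{ICML}, 2013.

\bibitem{jones} L.~K. Jones. A simple lemma on greedy approximation in Hilbert
space and convergence rates for projection pursuit regression and neural network
training. \emph{Ann. Statist.}, 20(1):608--613, 1992.

\bibitem{livni} R.~Livni, S.~Shalev-Shwartz, and O.~Shamir. On the computational
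efficiency of training neural networks. In \emph{NIPS}, 2014.

\bibitem{nesterov} Yu.~Nesterov. Complexity bounds for primal-dual methods
minimizing the model of objective function. \emph{Math. Program.}, 171:311--330,
2018.

\bibitem{pokutta} S.~Pokutta. The Frank--Wolfe algorithm: a short introduction.
arXiv:2311.05313, 2023.

\bibitem{fm} S.~Rendle. Factorization machines. In \emph{ICDM}, 2010.

\bibitem{richtarik} P.~Richt\'arik and Z.~Tovmasyan. Frank--Wolfe is approximate
broximal gradient descent. arXiv:2611.02942, 2026.

\bibitem{yu} Y.~Yu, X.~Zhang, and D.~Schuurmans. Generalized conditional gradient
for sparse estimation. arXiv:1410.4828, 2014.

\end{thebibliography}

\clearpage
\appendix
\begin{center}
{\Large\bf Supplementary material}
\end{center}

\section{Proofs}

\subsection{Quality of the selection rule (Proposition \ref{prop:nu})}
\label{app:nu}

Since $\|\bs{g}_{\bs{h}}\|_\infty\ge m^{-1/p}\|\bs{g}_{\bs{h}}\|_p$ for every
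$\bs{h}$, it suffices to show that
$\|\bs{g}_{\hh}\|_p\ge\|\bs{g}_{\bs{h}_0}\|_\infty$. For $p=\infty$ we have
$\hh=\bs{h}_0$. For $p=2$, ascent gives
$\|\bs{g}_{\hh}\|_2\ge\|\bs{g}_{\bs{h}_0}\|_2\ge\|\bs{g}_{\bs{h}_0}\|_\infty$.
For $p=1$, the Huber function is convex with $\varphi(0)=0$, hence superadditive
on $[0,\infty)$. Therefore
\[
\varphi(\|\bs{g}_{\hh}\|_1)\ge\sum_c\varphi(|g_{\hh,c}|)
\ge\sum_c\varphi(|g_{\bs{h}_0,c}|)\ge\varphi(\|\bs{g}_{\bs{h}_0}\|_\infty),
\]
and the claim follows because $\varphi$ is strictly increasing. \hfill$\square$

\subsection{Global convergence (Theorem \ref{thm:main})}
\label{app:main}

Fix any $\Us$ with $\Omega(\Us)\le\tau$, and put
$\delta_t\coloneqq\max\{F(\iter{U}{t})-F(\Us),0\}$. Consider iteration $t\ge1$,
and write $\bs{U}=\iter{U}{t-1}$ and $\bs{G}=-\nabla F(\bs{U})$.

\textbf{The new atom.} Choose $\bs{v}\in\mathbb{R}^m$ with $\|\bs{v}\|_q=R$ and
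$\langle\bs{g}_{\hh},\bs{v}\rangle=R\|\bs{g}_{\hh}\|_p$. Let $\bs{S}$ have
$\bs{v}$ in row $\hh$ and zeros elsewhere. By H\"older's inequality and
\eqref{eq:select},
\begin{equation}
\langle\bs{G},\Us\rangle\le\tau\max_{\bs{h}\in\HH}\|\bs{g}_{\bs{h}}\|_p
\le R\,\|\bs{g}_{\hh}\|_p=\langle\bs{G},\bs{S}\rangle.
\label{eq:beats}
\end{equation}

\textbf{One iteration.} Every point of the segment $[\bs{U},\bs{S}]$ is a
candidate in the refitting step, and $\Omega(\bs{S}-\bs{U})\le2R$. Apply the
upper bound of \eqref{eq:smooth} with $\bs{D}=\frac{2}{t+1}(\bs{S}-\bs{U})$. Then
use $\langle\bs{G},\bs{S}-\bs{U}\rangle\ge\langle\bs{G},\Us-\bs{U}\rangle\ge
F(\bs{U})-F(\Us)$, which holds by \eqref{eq:beats} and convexity. This gives
\begin{equation}
F(\iter{U}{t})\le F(\bs{U}+\bs{D})
\le F(\bs{U})-\frac{2}{t+1}\big(F(\bs{U})-F(\Us)\big)+\frac{8\beta R^2}{(t+1)^2}.
\label{eq:step}
\end{equation}

\textbf{The potential.} Subtracting $F(\Us)$, taking positive parts and clearing
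denominators, we get
\begin{equation}
t(t+2)\,\delta_t\le(t+1)^2\delta_t\le(t-1)(t+1)\,\delta_{t-1}+8\beta R^2.
\label{eq:potential}
\end{equation}
So $t(t+2)\delta_t$, which is zero at $t=0$, grows by at most $8\beta R^2$ per
iteration. Hence $t(t+2)\delta_t\le8\beta R^2t$, that is,
$\delta_t\le8\beta R^2/(t+2)$. \hfill$\square$

\medskip
\textbf{Comparison with the analysis of Blondel et al.} Inequality
\eqref{eq:beats} compares the new atom directly with $\Us$. It replaces the
duality gaps of two balls, the preliminary analysis of exact selection and the
final rescaling in \cite[Appendix B.2]{source}. Inequalities \eqref{eq:step} and
\eqref{eq:potential} do the work delegated there to \cite[Lemma 7 and Theorem
1]{jaggi}.

\textbf{Comparison with analyses of exact selection.} The proofs of
\cite[Theorem 4.4]{pokutta} and \cite[Theorem 4]{richtarik} bound the first
iterate separately and then verify the rate by induction. The potential
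$t(t+1)\delta_t$ of \cite{bansal} needs no such base case, but bounding its
increments by $8\beta R^2$ gives the denominator $t+1$, one short of Theorem
\ref{thm:main}. Summing those increments more carefully closes the gap, and even
gives $t+3$ \cite[Bound 3.1]{freund}. The weight $t(t+2)$ avoids both the base
case and the sum. Each of these proofs can be combined with \eqref{eq:beats}, and
our saving over the result is no larger than just described.

\subsection{A smaller constant (Theorem \ref{thm:sharper})}
\label{app:sharper}

We keep the notation of Appendix \ref{app:main}, but use neither
\eqref{eq:step} nor \eqref{eq:potential}. Let
$K\coloneqq\frac{\beta}{2}(R+\tau)^2$. We must show that $\delta_t\le5K/(t+4)$.

\textbf{Exchanging the optimum for the new atom.} For $\gamma\ge0$, let
$\bs{Y}\coloneqq\bs{U}+\gamma(\bs{S}-\Us)$. This point need not be feasible. By
\eqref{eq:beats}, the derivative of $F$ at $\bs{U}$ in the direction
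$\bs{S}-\Us$ is nonpositive, so \eqref{eq:smooth} gives
$F(\bs{Y})\le F(\bs{U})+K\gamma^2$. On the other hand,
\[
\frac{\bs{Y}+\gamma\Us}{1+\gamma}=\frac{\bs{U}+\gamma\bs{S}}{1+\gamma}
\]
lies on $[\bs{U},\bs{S}]$ and is thus a candidate in the refitting step. By
convexity, $(1+\gamma)F(\iter{U}{t})\le F(\bs{Y})+\gamma F(\Us)$. Together these
give
\begin{equation}
(1+\gamma)\,\delta_t\le\delta_{t-1}+K\gamma^2\qquad\text{for all }\gamma\ge0.
\label{eq:exchange}
\end{equation}

\textbf{Solving the recursion.} At $t=1$ we have $\bs{U}=\bs{0}$. Smoothness,
\eqref{eq:beats} and convexity give
\[
F(\iter{U}{1})\le F(\bs{S})
\le F(\bs{0})-\langle\bs{G},\Us\rangle+\tfrac{\beta}{2}R^2\le F(\Us)+K,
\]
which is the claim for $t=1$. Now let $t\ge2$ and suppose that
$\delta_{t-1}\le5K/(t+3)$. Taking $\gamma=2/(t+3)$ in \eqref{eq:exchange} and
multiplying by $t+3$, we get
\[
(t+5)\,\delta_t\le5K+\frac{4K}{t+3}\le5K+\frac{5K}{t+4}=(t+5)\,\frac{5K}{t+4}.
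\]
This completes the induction. Since $R+\tau=(1+\nu)\tau/\nu$, the theorem
follows. \hfill$\square$

\end{document}
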